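# A universal self-concordant barrier for horospherically convex and strongly convex domains on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Every bounded convex domain in $\mathbb R^n$ has a self-concordant barrier with parameter $O(n)$. This paper proves a theorem of this kind for two classes of domains on curved manifolds, using a single integral formula. First, let $M$ be an $n$-dimensional complete totally geodesic submanifold of the positive definite matrices. A domain of radius $R$ cut out by an arbitrary family of convex functions, each satisfying a third-order compatibility condition with constant $\beta\ge1$, has a barrier with parameter $O(n+n^4\beta^2R^2)$. In particular, every bounded horospherically convex domain in $M$ has a barrier with parameter $O(n+n^4R^2)$. Second, on any manifold with a symmetric affine connection, a relatively compact strongly convex domain has a barrier, provided that some function has positive definite Hessian near its closure. Neither result requires a smooth boundary or finitely many constraints. For the first class, path following needs a number of Newton steps polynomial in $n$, $\beta$, $R$ and $\ln(1/\epsilon)$. Efficient evaluation of the barrier is not claimed.

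**Keywords** Self-concordant barriers · Interior-point methods · Horospherical convexity · Symmetric spaces · Log-concave measures

## 1 Introduction

The interior-point theory of Nesterov and Nemirovskii [1] rests on two theorems. A self-concordant barrier with parameter $\theta$ gives a method that gains a digit of accuracy every $O(\sqrt\theta)$ Newton steps. And every bounded convex domain in $\mathbb R^n$ has a barrier with $\theta=O(n)$, however many constraints define it. The second theorem is what makes the theory general. Bubeck and Eldan [2] gave another proof through the entropic barrier, whose parameter was shown to be at most $n$ by Chewi [3].

Jiang, Moore and Ji [4] studied self-concordant functions on manifolds with a symmetric affine connection, in order to prepare for the construction of barriers there. Hirai, Nieuwboer and Walter [5] observed that curvature makes the third covariant derivative asymmetric. They strengthened the definition accordingly and extended the first theorem to Riemannian manifolds. Their barriers treat balls and epigraphs of compatible functions. Constraints are combined by addition, so the parameter grows linearly with their number. They asked whether the second theorem has an analogue. Criscitiello, Nieuwboer and Walter [6] showed that a hyperbolic disc of radius $R$ needs $\theta=\Omega(\sqrt R)$, against the upper bound $O(R^2)$, and posed the problem of deciding which convex sets have barriers. We know of no published construction on manifolds of nonconstant curvature that treats arbitrary families of constraints.

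We give such a construction. On a symmetric space of nonpositive curvature, realized inside the positive definite matrices, any family of $\beta$-compatible convex constraints that cuts out a domain of radius $R$ admits a barrier with
$$\theta=O(n+n^4\beta^2R^2)$$
(Theorem 2). Here $n$ is the intrinsic dimension, and neither the number of constraints nor the matrix size appears. The result covers arbitrary families of Kempf–Ness constraints of bounded weight norm. It also covers all bounded intersections of horoballs, which are the analogue of intersections of half-spaces and underlie horospherically convex optimization [7]. The term $n$ is necessary already in flat space [1, Proposition 2.3.6], and polynomial growth in $R$ is necessary by [6].

On an arbitrary manifold with a symmetric connection, the same formula gives a barrier for every strongly convex domain inside a compact set that carries a function with positive definite Hessian (Theorem 3). All our barriers satisfy the stronger definition of [5].

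The barrier is a localized version of the entropic barrier [2], with the mean replaced by the exponential barycenter [9]. The main difficulty is that a domain can be arbitrarily thin near its boundary. Curvature errors that are small in the Riemannian norm need not then be small in the norm defined by the domain. We show that they are small for the two classes above. For compatible constraints this comes from a holonomy argument. Hu and Simchi-Levi [8] also use local symmetry to control changes of logarithmic coordinates, in an ellipsoid method that involves no barrier. We make no claim about arbitrary geodesically convex domains.

Section 2 fixes notation. Section 3 defines the barrier and proves a general criterion for its self-concordance. Sections 4 and 5 verify the criterion for the two classes. Section 6 gives the resulting iteration bound, and Section 7 treats examples.

## 2 Assumptions and notations

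| Symbol | Meaning |
|---|---|
| $M,\ \nabla,\ \mathcal R$ | a smooth $n$-manifold, a symmetric affine connection, and its curvature |
| $\langle\cdot,\cdot\rangle,\ \lvert\cdot\rvert,\ dy$ | an auxiliary Riemannian metric, not necessarily parallel, with its norm and volume |
| $\exp_x,\ \log_x$ | the exponential map of $\nabla$ and its local inverse |
| $J_x(v)$ | the Jacobian of $\exp_x$ at $v$ |
| $\nabla^3f(X,Y,Z)$ | $(\nabla_X\nabla^2f)(Y,Z)$ |
| $D$ | a nonempty open subset of $M$ with compact closure |
| $C,\ c$ | positive absolute constants, which may change unless they are numbered |

The tensor $\nabla^3f$ is symmetric in its last two arguments, and
$$\nabla^3f(X,Y,Z)-\nabla^3f(Y,X,Z)=-df(\mathcal R(X,Y)Z).\tag{1}$$

**Definition 1** A smooth function $F:D\to\mathbb R$ is a *$\theta$-barrier* if $\nabla^2F$ is positive definite, $F\to\infty$ at $\partial D$, and
$$|\nabla^3F(X,Y,Z)|\le2|X|_F|Y|_F|Z|_F,\qquad |dF(X)|\le\sqrt\theta\,|X|_F,$$
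where $|X|_F^2=\nabla^2F(X,X)$.

For $x\in D$ and $v,h\in T_xM$ with $v$ small, put $y=\exp_xv$ and $\gamma(t)=\exp_x(th)$. Let $\tau_t$ be parallel transport along $\gamma$, and define
$$v_t=\tau_t^{-1}\log_{\gamma(t)}y,\qquad e_j(v,h)=\frac{d^j}{dt^j}\Big|_{t=0}(v_t-v+th),\qquad \sigma(t)=\tfrac12|\log_{\gamma(t)}y|^2 .$$
In Euclidean space all the $e_j$ vanish.

**Assumption 1** There are constants $\kappa,R>0$ with the following properties.

(1) For every $x\in D$, the map $\exp_x$ is a diffeomorphism from $\{|v|<1/\kappa\}$ onto its image. On this ball,
$$|\ln J_x(v)|\le n\kappa|v|,\quad |\sigma'(0)+\langle v,h\rangle|\le\kappa|v|^2|h|,\quad |\sigma''(0)|\le2|h|^2,\quad|\sigma'''(0)|\le\kappa|h|^3 .$$

(2) There is a smooth function $G$ on $D$, bounded below, such that
$$\nabla^2G(h,h)\ge|h|^2,\qquad|\nabla^3G(X,Y,Z)|\le\kappa|X|_G|Y|_G|Z|_G,\qquad|dG(h)|\le R|h|_G .$$

**Remark 1** Part (1) holds on any compact set if $\kappa$ is large. Indeed, $e_j$ is smooth, is homogeneous of degree $j$ in $h$, and vanishes at $v=0$. Moreover, $e_1$ vanishes to second order, because the Christoffel symbols vanish at the center of normal coordinates. So for small $v$,
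$$|e_1|\le L|v|^2|h|,\qquad|e_2|\le L|v||h|^2,\qquad|e_3|\le L|v||h|^3,\tag{2}$$
with $L$ depending on the compact set. It remains to note that $J_x(0)=1$, that $\sigma'(0)=\langle v,e_1-h\rangle+O(|v|^2|h|)$, and that $\sigma''(0)=|h|^2$ when $v=0$.

We use three known facts about a probability measure with density proportional to $e^{-U}$ on a convex subset of $\mathbb R^n$, where $U$ is convex.

- **(L1)** $\|\ell\|_{L^6}\le C\|\ell\|_{L^1}$ for every linear function $\ell$ (Borell [10]).
- **(L2)** If $U''\succeq aI$ with $a>0$, then $\operatorname{Var}g\le a^{-1}\mathbb E|\operatorname{grad}g|^2$ (Brascamp and Lieb [11]).
- **(L3)** $\operatorname{Var}U\le n$ (see [12]).

## 3 The barycentric barrier

Fix $0<r\le1/(2\kappa)$. For $x\in D$ let
$$B_x=\{v\in T_xM:|v|<r\},\qquad D_x=\{v\in B_x:\exp_xv\in D\},\qquad K_x=\operatorname{conv}D_x .$$
The set $K_x$ is open and contains $0$. Let $N_x$ be the norm with open unit ball $K_x\cap(-K_x)$.

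**Definition 2** The domain $D$ is *$(r,\eta)$-flat* if, for all $x\in D$, $v\in D_x$ and $h,X,Y,Z\in T_xM$,

- **(F1)** $(1-\eta)K_x\subseteq D_x$;
- **(F2)** $N_x(e_j(v,h))\le\eta\,N_x(v)N_x(h)^j$ for $j=1,2,3$;
- **(F3)** $N_x(\mathcal R(X,Y)Z)\le\eta\,N_x(X)N_x(Y)N_x(Z)$.

**Definition 3** On $B_x$ put $T(v)=(1-|v|^2/r^2)^{-1}$ and $W=n(T-1)$. For $\xi\in T_x^*M$ define
$$\mathcal Z(x,\xi)=\int_{D\cap\exp_xB_x}e^{-\xi(\log_xy)-W(\log_xy)}\,dy,\qquad \Phi(x)=-\ln\min_\xi \mathcal Z(x,\xi).\tag{3}$$

Extended by zero, the integrand is smooth in $(x,\xi,y)$. Hence $\mathcal Z$ is smooth, whatever the boundary of $D$. Since $D_x$ is a neighborhood of $0$, the function $\ln\mathcal Z(x,\cdot)$ is coercive and has positive definite Hessian. Its minimizer $p=p(x)$ is therefore unique and smooth in $x$, and $\Phi$ is smooth.

Fix $x$ and write $K=K_x$, $N=N_x$, $U=p+W$ and $\Lambda=n/r^2$. Then $U(0)=0$ and $U''\succeq2\Lambda I$. Let $\nu$ be the probability measure on $D_x$ with density proportional to $e^{-U}J_x$. Expectations and $L^k$ norms refer to $\nu$ unless stated otherwise. Optimality of $p$ says that $\mathbb Ev=0$. Define the Euclidean norm
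$$\|u\|=\sup\{\ell(u):\ell\in T_x^*M,\ \|\ell\|_{L^2}\le1\}.$$

In the next two properties we suppose that Assumption 1 holds and that $D$ is $(r,\eta)$-flat with
$$\kappa r\le\eta\le c_0n^{-3/2}.\tag{4}$$
Here $c_0$ is a sufficiently small absolute constant. The constants $C$ do not depend on it.

**Property 1** *For all $\ell\in T_x^*M$ and $u\in T_xM$:*

*(a) $\|\ell\|_{L^6}\le C\|\ell\|_{L^1}$, and $(\mathbb E\|v\|^6)^{1/6}\le C\sqrt n$;*

*(b) $N(u)\le C\|u\|$, and $\|u\|+|p(u)|\le CnN(u)$;*

*(c) $\mathbb Ee^{T/2}\le C$;*

*(d) $\|\ell\|_{L^2}\le|\ell|/\sqrt\Lambda$, $\ \sqrt\Lambda\,|u|\le\|u\|$, and $|p(u)|\le C\sqrt n\,\|u\|$.*

*Proof* We compare $\nu$ with the log-concave probability measure $\tilde\nu$ on $K$ whose density is $e^{-U}/\tilde{\mathcal Z}$. Write $\mathcal Z=\mathcal Z(x,p)$, and note that $|\ln J_x|\le n\eta$ on $B_x$.

We first bound $U$ from below. Put $\alpha=(1-\eta)/2$. Since $\mathbb EU=\mathbb EW\ge0$, Jensen's inequality gives $\mathbb Ee^{(1-\alpha)U}\ge1$. Thus
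$$\mathcal Z\le e^{n\eta}\int_Ke^{-\alpha U}.$$
For $z\in K$, the map $v\mapsto\alpha(v+z)$ sends $K$ into $D_x$ by (F1), and $U(\alpha(v+z))\le\alpha U(v)+\alpha U(z)$. Thus
$$\mathcal Z\ge e^{-n\eta}\alpha^ne^{-\alpha U(z)}\int_Ke^{-\alpha U}.$$
It follows that $U(z)\ge-Cn$. Applying this at $z/2$, where $W\le n/3$, we obtain
$$U\ge-Cn\quad\text{and}\quad p\ge-Cn\qquad\text{on }K.\tag{5}$$

Now $U((1-\eta)v)\le(1-\eta)U(v)\le U(v)+Cn\eta$ on $K$. By (F1), this gives $\mathcal Z\ge e^{-Cn\eta}\tilde{\mathcal Z}$. Consequently
$$\nu\le(1+\varepsilon)\tilde\nu,\qquad\varepsilon=Cn\eta\le Cc_0\le1 .\tag{6}$$

(a) The measure $\tilde\nu-\nu/(1+\varepsilon)$ lies between $0$ and $\tilde\nu$ and has mass at most $\varepsilon$. By Cauchy–Schwarz and (L1), the integral of $|\ell|$ against it is at most $C\sqrt\varepsilon\,\|\ell\|_{L^1(\tilde\nu)}$. For small $c_0$ it follows that
$$\|\ell\|_{L^1(\tilde\nu)}\le2\|\ell\|_{L^1(\nu)}.\tag{7}$$
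Together with (6) and (L1), this proves the first claim. For the second, write $\|v\|^2=\sum_{i=1}^n\ell_i(v)^2$ with $\|\ell_i\|_{L^2}=1$, and use the triangle inequality in $L^3$.

(b) We have $N(u)=\sup\{|\ell(u)|:\ell\le1\text{ on }K\}$. Such an $\ell$ has mean zero, so $\mathbb E|\ell|=2\mathbb E\ell_+\le2$. By (a), $|\ell(u)|\le C\|u\|$.

For the other inequality, let $N(u)<1$. Then $\pm u\in K$, so $|p(u)|\le Cn$ by (5), and $U(u/2)\le Cn$. Put $\delta=1/(2n)$. The map $v\mapsto(1-\delta)v+\delta u/2$ sends $K$ into itself and has Jacobian at least $1/2$. By convexity and (5), it raises $U$ by at most $C$. The image of $\tilde\nu$ under this map is therefore at most $C\tilde\nu$, and
$$\int|(1-\delta)\ell(v)+\delta\ell(u)/2|\,d\tilde\nu\le C\|\ell\|_{L^1(\tilde\nu)}.$$
By (7), $\delta|\ell(u)|\le C\|\ell\|_{L^2}$. Hence $\|u\|\le Cn$.

(c) With the same $\delta$, (5) gives
$$\int_Ke^{-U+\delta W}=\int_Ke^{-(1-\delta)U-\delta p}\le C\int_Ke^{-U((1-\delta)v)}\,dv\le C\tilde{\mathcal Z}.$$
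Since $\delta W=(T-1)/2$, this proves (c) for $\tilde\nu$, and then for $\nu$ by (6).

(d) By (6), variances under $\nu$ are at most twice those under $\tilde\nu$. The first claim follows from (L2), and the second is its dual. Next, $|\operatorname{grad}W|\le2nT^2/r$, so (L2) and (c) give $\operatorname{Var}_{\tilde\nu}W\le Cn$. By (L3), the linear function $p=U-W$ has variance at most $Cn$. This is the last claim. □

The next property shows that $\Phi$ behaves like a Euclidean entropic barrier, up to a bounded loss of convexity.

**Property 2** *There is an absolute constant $C_1$ such that, for all $h\in T_xM$,*
$$|d\Phi(h)|\le|p(h)|+C\|h\|,\qquad\nabla^2\Phi(h,h)\ge\tfrac14\|h\|^2-C_1\Lambda|h|^2,\qquad|\nabla^3\Phi(h,h,h)|\le C\|h\|^3 .$$

*Proof* Normalize $\|h\|=1$ and put $a=\sqrt\Lambda\,|h|$. Then $a\le1$ by Property 1(d). Primes denote derivatives at $t=0$. Let $W_t=W(\log_{\gamma(t)}y)$, and define the random variables
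$$E_j=p(e_j)+W^{(j)},\qquad j=1,2,3.$$

We first estimate them. By (F2) and Property 1(a,b),
$$\big(\mathbb E(\|e_j\|+|p(e_j)|)^3\big)^{1/3}\le Cn\eta\,(\mathbb E\|v\|^3)^{1/3}\le Cc_0 .\tag{8}$$
We have $W_t=n((1-s(t))^{-1}-1)$, where $s=2\sigma/r^2$. Assumption 1 gives
$$|s^{(j)}|\le4(|h|/r)^j,\qquad|s'|\le2|\langle v,h\rangle|/r^2+2\eta|h|/r .$$
All moments of $T$ are bounded by Property 1(c). Hence $\|W^{(j)}\|_{L^3}\le Cn(|h|/r)^j\le Ca^j$ for $j=2,3$. For $W'=nT^2s'$, Property 1(a,d) gives
$$\|W'\|_{L^3}\le Cn\Big(\frac{|h|}{r^2\sqrt\Lambda}+\frac{\eta|h|}{r}\Big)\le Ca .$$
Altogether,
$$\|E_j\|_{L^3}\le C(a^j+c_0).\tag{9}$$

Identify the cotangent spaces along $\gamma$ by parallel transport, and put
$$\Psi(t,\xi)=-\ln\mathcal Z(\gamma(t),\xi),\qquad\phi(t)=\Phi(\gamma(t))=\max_\xi\Psi(t,\xi).$$
For a covector $\zeta$ let $S_t=(p+t\zeta)(v_t)+W_t$. Then
$$S'=\zeta(v)-p(h)+E_1,\qquad S''=2\zeta(e_1-h)+E_2,\qquad S'''=3\zeta(e_2)+E_3 .$$
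Differentiating under the integral sign, the first three derivatives of $\Psi(t,p+t\zeta)$ at $0$ are
$$\mathbb ES',\qquad\mathbb ES''-\operatorname{Var}S',\qquad\mathbb ES'''-3\operatorname{Cov}(S',S'')+\mathbb E(S'-\mathbb ES')^3 .\tag{10}$$

For every $\zeta$ we have $\Psi(t,p+t\zeta)\le\phi(t)$, with equality at $t=0$. If $\zeta_*$ is the derivative of the maximizer, then $\Psi(t,p+t\zeta_*)=\phi(t)+O(t^4)$. So (10) with $\zeta=\zeta_*$ gives $\phi',\phi'',\phi'''$, and $\zeta_*$ maximizes the middle expression. That expression equals
$$-\|\zeta\|_{L^2}^2-2\zeta(\tilde h)+\mathbb EE_2-\operatorname{Var}E_1,\qquad\tilde h=h-\mathbb Ee_1+\mathbb E[E_1v].$$
Therefore $\|\zeta_*\|_{L^2}=\|\tilde h\|$ and $\phi''=\|\tilde h\|^2+\mathbb EE_2-\operatorname{Var}E_1$.

By Cauchy–Schwarz, $\|\mathbb E[E_1v]\|\le\|E_1\|_{L^2}$. Thus $\|\tilde h-h\|\le C(a+c_0)$ by (8) and (9). Using $\|\tilde h\|^2\ge\frac12-\|\tilde h-h\|^2$, we get
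$$\phi''\ge\tfrac12-C(a^2+c_0)\ge\tfrac14-C_1a^2$$
for small $c_0$. Also $\|\zeta_*\|_{L^2}\le C$. By Property 1(a), (8) and (9), the variables $S'-\mathbb ES'$, $S''$ and $S'''$ then have $L^3$ norm at most $C$. So $|\phi'''|\le C$. Finally, $\phi'=-p(h)+\mathbb EE_1$. □

**Theorem 1** *Suppose that Assumption 1 holds and that $D$ is $(r,\eta)$-flat with $\kappa r\le\eta\le c_0n^{-3/2}$. There is an absolute constant $C_2$ such that*
$$F=C_2\Big(\Phi+(C_1+1)\frac n{r^2}\,G\Big)\tag{11}$$
*is a $\theta$-barrier for $D$ with $\theta\le Cn(1+R^2/r^2)$.*

*Proof* By Properties 1 and 2,
$$|d\Phi(u)|\le C\sqrt n\,\|u\|\quad\text{and}\quad|d\Phi(u)|\le CnN(u).$$
The second bound, (F3) and Property 1(b) give $|d\Phi(\mathcal R(X,Y)Z)|\le C\|X\|\|Y\|\|Z\|$. By (1), this controls the difference between $\nabla^3\Phi$ and its symmetrization. The symmetrization is controlled by Property 2 and polarization. Hence
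$$|\nabla^3\Phi(X,Y,Z)|\le C\|X\|\|Y\|\|Z\|.$$

Let $F_0=\Phi+(C_1+1)\Lambda G$. Property 2 gives
$$|h|_{F_0}^2\ge\tfrac14\|h\|^2+\Lambda|h|_G^2 .$$
Since $\kappa\le\sqrt\Lambda$, it follows that
$$|\nabla^3F_0(X,Y,Z)|\le C|X|_{F_0}|Y|_{F_0}|Z|_{F_0},\qquad|dF_0(h)|\le C(\sqrt n+R\sqrt\Lambda)|h|_{F_0}.$$
Multiplying $F_0$ by a large absolute constant gives both inequalities of Definition 1.

It remains to treat the boundary. As $x$ tends to a point $z\in\partial D$, there are vectors $u\in T_xM$ with $\exp_xu=z$ and $|u|\to0$. By (F1), $u/(1-\eta)\notin K_x$. So some unit covector $\ell$ satisfies $\ell\ge-2|u|$ on $K_x$. Then
$$\mathcal Z(x,\ell/|u|)\le e^{n\eta}(2r)^{n-1}\int_{-2|u|}^\infty e^{-t/|u|}\,dt\longrightarrow0 .$$
Thus $\Phi\to\infty$, and $G$ is bounded below. □

The following lemma converts information about constraints into information about $K_x$ and $N_x$. It is used in both applications.

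**Lemma 1** *Let $x\in D$ and $\beta r\le1/4$. Let $\mathcal F$ be a family of smooth functions on $\exp_xB_x$ with $f(x)=-1$. Suppose that*

- *for $f\in\mathcal F$ and $v\in B_x$, the function $g(t)=f(\exp_xtv)$ satisfies $|g'''|\le\beta r\,g''$ on $[0,1]$;*
- *$D_x$ is the interior of $S=\{v\in B_x:f(\exp_xv)\le0\text{ for all }f\in\mathcal F\}$.*

*Put $q_f(u)=\nabla^2f_x(u,u)^{1/2}$ and*
$$N_*(u)=\max\Big\{|u|/r,\ \sup_f|df_x(u)|,\ \sup_fq_f(u)\Big\}.$$
*Then $(1-2\beta r)K_x\subseteq D_x$ and $N_*/2\le N_x\le2N_*$. Moreover, $q_f(v)^2\le4N_*(v)$ for $v\in D_x$.*

*Proof* On $[0,1]$ we have $e^{-\beta r}g''(0)\le g''\le e^{\beta r}g''(0)$. Hence
$$df(v)+\tfrac12e^{-\beta r}q_f(v)^2\le f(\exp_xv)+1\le df(v)+\tfrac12e^{\beta r}q_f(v)^2.\tag{12}$$
The left side is convex in $v$ and at most $1$ on $D_x$. So it is at most $1$ on $K_x$. If $0<\rho\le e^{-2\beta r}$, the right side at $\rho v$ is at most $\rho$ times the left side at $v$. Thus the open set $(1-2\beta r)K_x$ lies in $S$, and therefore in $D_x$.

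If $\pm u\in K_x$, then $|df(u)|+\frac12e^{-\beta r}q_f(u)^2\le1$, so $N_*(u)\le2$. Conversely, (12) shows that the open set $\{N_*<1/2\}$ lies in $S$. This compares the two norms.

Finally, for $v\in D_x$, (12) gives $q_f(v)^2\le3+3N_*(v)$. We also have $q_f(v)^2\le N_*(v)^2$. The smaller of these bounds is at most $4N_*(v)$. □

## 4 Compatible constraints on symmetric spaces

Let $\mathrm{PD}(m)$ be the positive definite Hermitian $m\times m$ matrices, with metric $|u|^2=\operatorname{tr}(x^{-1}ux^{-1}u)$ at $x$. In this section $M$ is a connected, complete, totally geodesic submanifold of $\mathrm{PD}(m)$, and $\nabla$ is its Levi-Civita connection. Every simply connected symmetric space of nonpositive curvature has this form after its de Rham factors are rescaled (see [5, Sect. 1.3]).

**Definition 4** Let $\beta\ge1$. A smooth convex function $f$ on $M$ is *$\beta$-compatible* if, at every point,
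$$|\nabla^3f(u,w,w)|\le\beta\big(|u|\,q(w)^2+|w|\,q(u)q(w)\big),\qquad q(u)=\nabla^2f(u,u)^{1/2}.\tag{13}$$

This is the compatibility condition of [5], with the Riemannian norm in place of the local norm of a barrier. By Cauchy–Schwarz, the $\beta$-compatible functions form a convex cone. It contains all functions with zero Hessian.

**Theorem 2** *Let $\mathcal F$ be any family of $\beta$-compatible functions on $M$. Let $D$ be the interior of $\{x:f(x)\le0\text{ for all }f\in\mathcal F\}$. If $D$ is nonempty and lies in a ball of radius $R$, then it has a $\theta$-barrier with*
$$\theta\le C(n+n^4\beta^2R^2).$$

We need some preparation. Congruences are isometries, so calculations at a point can be made at $x=I$. There
$$[X,Y,Z]:=\tfrac14[[X,Y],Z]=-\mathcal R(X,Y)Z,\qquad|[X,Y,Z]|\le|X||Y||Z|,$$
and
$$v_t=\log(e^{-th/2}e^ve^{-th/2})=v-th+\sum_{k\ge1}P_k(th,v).\tag{14}$$
This is the Baker–Campbell–Hausdorff series. It is odd, so only odd degrees occur. In Dynkin's form [14], $P_k$ is a linear combination of iterated brackets
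$$[\,\cdots[[X_1,X_2,X_3],X_4,X_5]\cdots,X_{2k},X_{2k+1}]\tag{15}$$
in which each $X_i$ is $th$ or $v$, and both letters occur. The absolute values of the coefficients of $P_k$ sum to at most $C^k$. This follows by majorizing the exponential and logarithmic series and then replacing each word of length $d$ by $1/d$ times its iterated commutator.

Condition (13) involves only three derivatives of $f$. The next lemma shows that it nevertheless controls how curvature acts on the Hessian.

**Lemma 2** *Let $f$ be $\beta$-compatible. With $\beta_1=Cn^{3/2}\beta^2\ge1$,*
$$|df([X,Y,Z])|\le C\beta\big(q(X)q(Y)|Z|+q(X)|Y|q(Z)+|X|q(Y)q(Z)\big),\tag{16}$$
$$q([X,Y,Z])\le\beta_1\big(q(X)|Y||Z|+|X|q(Y)|Z|+|X||Y|q(Z)\big).\tag{17}$$

*Proof* Define a Riemannian metric by $H(w)^2=q(w)^2+\beta^2|w|^2$. By (13),
$$|\nabla^3f(u,w,w)|\le2H(u)H(w)^2 .\tag{18}$$
We first prove
$$|df([X,Y,Z])|\le4H(X)H(Y)H(Z),\qquad H([X,Y,Z])\le Cn^{3/2}H(X)H(Y)H(Z).\tag{19}$$
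The first inequality follows from (18) and (1).

For the second, let $\Theta$ be the best constant at $I$. We may assume $\Theta\ge1$. Choose $X,Y$ with $H(X)=H(Y)=1$ such that the operator $A=[X,Y,\cdot\,]$ has $H$-norm $\Theta$. Put $\varepsilon=c/\sqrt n$, with $c$ small, and $\rho=(\varepsilon/\Theta)^{1/2}$. We compute the holonomy $O$ of the geodesic triangle with vertices $I,e^{\rho X},e^{\rho Y}$ in two ways.

The initial velocity of the side from $e^{\rho X}$ to $e^{\rho Y}$, transported back to $I$, is $V=\log(e^{-\rho X/2}e^{\rho Y}e^{-\rho X/2})$. By (14),
$$H(V)\le2\rho+\rho\sum_{k\ge1}(C\varepsilon)^k\le3\rho .$$
By (18), a parallel field $w$ along a geodesic with velocity $u$ satisfies $|\frac d{dt}\ln H(w)|\le H(u)$. Taking $w=u$ shows that $H(u)$ at most doubles in unit time if it starts below $1/2$. Apply this first to the two sides issuing from $I$, and then to the third side. All three have $H$-length at most $C\rho$. Therefore
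$$e^{-C\rho}H(w)\le H(Ow)\le e^{C\rho}H(w).\tag{20}$$

On the other hand, $O$ is conjugation by the unitary matrix $e^{-\rho Y/2}e^{\rho X/2}e^{V/2}$. Its logarithm is a Lie series in $\rho X,\rho Y$, whose coefficients in degree $d$ have absolute sum at most $C^d$. It is skew-Hermitian for all small $\rho$, so only even degrees contribute. Its first term is $\rho^2[X,Y]/8$. A commutator of degree $2k$ acts on $T_IM$ through $k$ triple brackets, so its action has $H$-norm at most $(C\varepsilon)^k$. Thus $O-\mathrm{Id}-\rho^2A/2$ has $H$-norm at most $C\varepsilon^2$. Comparing with (20), the $H$-symmetric part of $\rho^2A$ has norm at most $C(\rho+\varepsilon^2)$.

For the norm $|\cdot|$, the operator $\rho^2A$ is skew and has norm at most $\rho^2$. Let $(a_{ij})$ be its matrix in a $|\cdot|$-orthonormal basis that diagonalizes $H^2$, and let $d_i$ be the $H$-lengths of the basis vectors. In the corresponding $H$-orthonormal basis, its matrix is $b_{ij}=a_{ij}d_i/d_j$. Since $z\le|z-z^{-1}|+1$ for $z>0$,
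$$|b_{ij}|\le|b_{ij}+b_{ji}|+|a_{ij}|.$$
Taking Frobenius norms gives
$$\varepsilon=\rho^2\Theta\le C\sqrt n\,(\rho+\varepsilon^2).$$
If $c$ is small, the last term can be absorbed on the left. Hence $\rho\ge\varepsilon/(C\sqrt n)$, and $\Theta=\varepsilon/\rho^2\le Cn^{3/2}$. This proves (19).

Now apply (19) to $tf$, which is $\beta$-compatible for every $t>0$. For nonzero $X,Y,Z$, let $a_1\ge a_2\ge a_3$ be the values of $q(\cdot)/(\beta|\cdot|)$ on these vectors. Then
$$t\,|df([X,Y,Z])|+n^{-3/2}\sqrt t\;q([X,Y,Z])\le C\beta^3|X||Y||Z|\prod_{i=1}^3(1+ta_i^2)^{1/2}.$$
The choice $t=a_2^{-2}$ gives (16), and $t=a_1^{-2}$ gives (17). If the relevant $a_i$ is zero, let $t\to\infty$. □

*Proof of Theorem 2* We first check Assumption 1 with an absolute constant $\kappa$. By (14), the bounds (2) hold for $|v|\le c$ with an absolute $L$. Since $\sigma(t)=\frac12|v_t|^2$, they imply the three bounds on $\sigma$. Also $J_x(v)=\prod_{i=1}^n\sinh(\lambda_i)/\lambda_i$ with $0\le\lambda_i\le|v|$, so $0\le\ln J_x(v)\le n|v|^2/6$.

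Take $G=\frac12\operatorname{dist}(\cdot,o)^2$, where $o$ is the center of the given ball. Nonpositive curvature gives $|h|\le|h|_G$, and hence $|dG(h)|\le R|h|_G$. By [5, Theorem 1.4],
$$|\nabla^3G(X,Y,Z)|\le2|X|_G|Y|_G|Z|_G$$
on $\mathrm{PD}(m)$, and therefore on $M$.

Put $r=c_1/(\beta n^{3/2})$, with $c_1$ a small absolute constant. Then $\beta_1r^2\le\beta r$. Fix $x\in D$. If $f(x)=0$ for some $f\in\mathcal F$, then $x$ is a local maximum of a convex function, so $df_x=0$ and $\nabla^2f_x=0$. By (13), $f$ then vanishes along every geodesic from $x$, and it can be discarded. Rescale the other functions so that $f(x)=-1$. Lemma 1 applies and gives (F1) with $\eta=2\beta r$.

For a bracket $\mathfrak b$ of the form (15), Lemma 2 and induction on $k$ give
$$|\mathfrak b|\le\prod_l|X_l|,\qquad q_f(\mathfrak b)\le\beta_1^k\sum_iq_f(X_i)\prod_{l\ne i}|X_l|,$$
$$|df(\mathfrak b)|\le C\beta\beta_1^{k-1}\sum_{i<j}q_f(X_i)q_f(X_j)\prod_{l\ne i,j}|X_l| .$$
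Let $N_*(h)=1$, $v\in D_x$ and $b=N_*(v)$. By Lemma 1,
$$|h|\le r,\quad q_f(h)\le1,\quad|v|\le r\min(1,b),\quad q_f(v)\le b,\quad q_f(v)^2\le4b .$$
Suppose that each $X_i$ is $h$ or $v$, and that $v$ occurs. Then each of the products above with $i\in\{0,1,2\}$ factors $q_f$ is at most $4b\,r^{2k+1-i}$. Consequently
$$N_*(\mathfrak b)\le Ck^2b\max\{r^{2k},\ (\beta_1r^2)^k,\ \beta r(\beta_1r^2)^{k-1}\}\le Ck^2(\beta r)^kb .$$
Summing the terms of (14) that have degree $j$ in $h$, we obtain $N_*(e_j)\le C\beta r\,N_*(v)$ for $j=1,2,3$. Lemma 2 also gives
$$N_*([X,Y,Z])\le C\beta r\,N_*(X)N_*(Y)N_*(Z).$$

Since $N_*$ and $N_x$ agree up to a factor $2$, the domain is $(r,C\beta r)$-flat. For small $c_1$, Theorem 1 applies with $\eta=c_0n^{-3/2}$ and gives the stated bound. □

## 5 Strongly convex domains

We return to an arbitrary manifold with a symmetric connection. Let $\Omega\subseteq M$ be compact. Let $G$ be smooth near $\Omega$ with positive definite Hessian, scaled so that $|h|\le|h|_G$ on $\Omega$. Such a function exists near any point of $M$, and on all of a Hadamard manifold. Fix $\mu_0\in(0,1]$ such that $\exp_z$ is a diffeomorphism on the ball of radius $2\mu_0$ for every $z\in\Omega$.

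**Definition 5** Let $0<\mu\le\mu_0$. An open set $D\subseteq\Omega$ is *$\mu$-strongly convex* if each $z\in\partial D$ has a unit covector $\omega_z$ such that
$$\omega_z(w)\ge\mu|w|^2\qquad\text{whenever }|w|<\mu\text{ and }\exp_zw\in D .$$

A domain in $\Omega$ with $C^2$ boundary and positive definite second fundamental form has this property for some $\mu$. Corners are also allowed.

**Theorem 3** *Every nonempty $\mu$-strongly convex $D\subseteq\Omega$ has a $\theta$-barrier with*
$$\theta\le Cn+L\,R^2/\mu^2 .$$
*Here $C$ is absolute, $R$ is any constant with $|dG(h)|\le R|h|_G$ on $D$, and $L$ depends only on $\Omega$, $\nabla$, $G$ and the metric.*

*Proof* In this proof $L$ denotes constants with the stated dependence. Assumption 1 holds by Remark 1 and compactness. Let $r\le\mu/L$ with $L$ large, and fix $x\in D$. For each $z\in\partial D\cap\exp_xB_x$, define
$$f_z(y)=\tfrac\mu2|\log_zy|^2-\omega_z(\log_zy),\qquad y\in\exp_xB_x .$$
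Here $|\log_zy|\le Lr<\mu$, so $f_z<0$ on $D\cap\exp_xB_x$.

For $v\in B_x$, the curve $w(t)=\log_z\exp_x(tv)$ solves the geodesic equation in normal coordinates at $z$. The Christoffel symbols vanish at the origin, so
$$|v|/L\le|w'|\le L|v|,\qquad|w''|\le Lr|v|^2,\qquad|w'''|\le L|v|^3 .$$
For small $r/\mu$, the function $g(t)=f_z(\exp_xtv)$ therefore satisfies
$$\mu|v|^2/L\le g''\le L\mu|v|^2,\qquad|g'''|\le L|v|^3 .\tag{21}$$
This gives the first hypothesis of Lemma 1 with $\beta=L/\mu$.

For the second hypothesis, we already know that the open set $D_x$ lies in $S$. If $v\in B_x\setminus D_x$, then $z=\exp_x(t_0v)\in\partial D$ for some $t_0\in(0,1]$. The convex function $f_z(\exp_xtv)$ is negative at $0$ and zero at $t_0$. It is thus positive for $t>t_0$, and $v$ is not interior to $S$. So Lemma 1 applies to the functions $f=f_z/|f_z(x)|$ and gives (F1) with $\eta=Lr/\mu$.

Fix such an $f$ and put $d^2=|f_z(x)|/\mu$. By (21),
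$$\frac{|u|}{Ld}\le q_f(u)\le\frac{L|u|}d,\qquad\text{and also}\qquad|df(u)|\le\frac{L|u|}{\mu d^2}.$$
Let $N_*(h)=1$, $v\in D_x$ and $b=N_*(v)$. Lemma 1 gives
$$|h|\le\min(r,Ld),\qquad|v|\le r\min(1,b),\qquad|v|^2\le Ld^2b .$$
By (2), each $|e_j|$ is at most $Lr^3b$ and at most $Lrd^2b$. It is therefore also at most $Lr^2db$. These three bounds give
$$|e_j|/r\le Lr^2b,\qquad|df(e_j)|\le L(r/\mu)b,\qquad q_f(e_j)\le Lr^2b .$$
The first of them holds even if the family is empty. Hence $N_*(e_j)\le L(r/\mu)b$. The same argument, with $b=1$, applies to $\mathcal R(X,Y)Z$ for $N_*$-unit vectors, because $|\mathcal R(X,Y)Z|\le L|X||Y||Z|$.

Thus $D$ is $(r,Lr/\mu)$-flat. Choose $r/\mu$ to be a constant, depending only on the data in the statement, small enough for (4). Theorem 1 completes the proof. □

## 6 An interior-point algorithm

Let $M$ and $D$ be as in Theorem 2. Consider minimizing a function $f_0$ that is a supremum of $\beta$-compatible functions, normalized so that $0\le f_0\le1$ on $D$. Sums of such suprema are again of this form, because the compatible functions form a cone.

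The map $(x,s)\mapsto\operatorname{diag}(x,e^s)$ realizes $M\times\mathbb R$ as a totally geodesic submanifold of $\mathrm{PD}(m+1)$. The function $s$ has zero Hessian. Theorem 2 therefore gives a $\theta$-barrier $F$ for
$$\widehat D=\{(x,s):x\in D,\ f_0(x)<s<2\},\qquad\theta=O(n^4\beta^2(R+1)^2).$$

**Algorithm 1**

*Step 0:* Take a point of $\widehat D$ at distance $\delta>0$ from its boundary.

*Step 1:* Apply the damped Newton method of [4] to $F$ until $\lambda_F:=\max_{h\neq0}|dF(h)|/|h|_F\le1/8$.

*Step 2:* Apply the path-following method of [5] to the functions $F+ts$.

**Corollary 1** *Let $0<\epsilon<1/2$. Step 1 takes $O(\theta\ln((R+2)/\delta))$ Newton steps. Step 2 finds $x\in D$ with $f_0(x)\le\inf_Df_0+\epsilon$ in*
$$O\Big(n^2\beta(R+1)\ln\frac{n\beta(R+1)}\epsilon\Big)$$
*Newton steps. Neither bound depends on the number of constraints or of terms in the objective.*

*Proof* The function $e^{-F/\theta}$ is positive and concave along geodesics. Every geodesic from a point of $\widehat D$ to the initial point continues for a further length $\delta$ in the closure of $\widehat D$. Hence the initial value of $F-\min F$ is at most $\theta\ln(1+2(R+1)/\delta)$. Each damped step lowers $F$ by at least $\lambda_F-\ln(1+\lambda_F)$ [4, Theorem 3]. This proves the first bound.

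Every $F+ts$ has the same second and third derivatives as $F$. By [5, Theorem 1.3], starting from $\lambda_F\le1/8$, path following reaches accuracy $\epsilon$ in $O(\sqrt\theta\ln(\theta\Delta/\epsilon))$ steps, where $\Delta$ bounds the dual local norm of $ds$ at the starting point. We may take $\Delta=2$, because the unit Dikin ellipsoid lies in $\widehat D$ [4, Property 2]. □

**Remark 2** Each Newton step needs derivatives of the $n$-dimensional integral (3). As with the universal barrier of [1], Corollary 1 bounds the number of steps and not their arithmetic cost.

## 7 Illustrative examples

**Example 1 (Horospherically convex domains)** Let $M\subseteq\mathrm{PD}(m)$ be as in Section 4. A horoball is a sublevel set of a Busemann function. An open set is *horospherically convex* if it is the interior of an intersection of closed horoballs [6].

Up to a congruence and an additive constant, a Busemann function on $\mathrm{PD}(m)$ has the form
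$$\sum_{j<m}(\lambda_j-\lambda_{j+1})\ln\Delta_j(x)+\lambda_m\ln\det x,\qquad\lambda_1\ge\dots\ge\lambda_m,$$
where $\Delta_j$ is the $j$th leading principal minor [13, II.10.69], [15]. The Busemann functions of $M$ are restrictions of these. The function $\ln\det$ has zero Hessian, so it suffices to consider $f(x)=\ln\det(V^*xV)$ with $V$ of full column rank.

Let $P$ be the orthogonal projection onto the range of $V$. At $I$,
$$q(w)^2=\operatorname{tr}(Pw^2)-\operatorname{tr}(PwPw)=\tfrac12|[P,w]|^2,$$
where matrices carry the Frobenius norm. Moving to $e^{tu}$ and transporting $w$ in parallel replaces $V$ by $e^{tu/2}V$. The derivative of the projection is $P'=\frac12((I-P)uP+Pu(I-P))$, and $|P'|=\frac12|[P,u]|$. Hence
$$|\nabla^3f(u,w,w)|\le|[P,w]|\,|[P',w]|\le2\|w\|_{\rm op}\,q(u)q(w).\tag{22}$$
So all Busemann functions are $2$-compatible, and Theorem 2 gives the following.

**Corollary 2** *Every nonempty horospherically convex domain contained in a ball of radius $R$ in $M$ has a barrier with parameter $O(n+n^4R^2)$.*

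When $M$ is flat, horoballs are half-spaces and $R$ can be made small by a dilation. The Euclidean bound $O(n)$ is then recovered. Horospherically convex functions are suprema of nonnegative multiples of Busemann functions plus constants. Corollary 1 therefore applies, with $\beta=2$, to minimizing their sums over such a domain. These sums are the objectives studied in [7].

**Example 2 (Kempf–Ness constraints)** Let $\Gamma\subseteq\mathrm{GL}(m,\mathbb C)$ be a connected algebraic group closed under adjoints, and let $M=\{g^*g:g\in\Gamma\}$. Let $\pi$ be a rational representation with $\pi(g^*)=\pi(g)^*$. Suppose its weight norm is at most $\omega$, that is, $\|d\pi(w)\|_{\rm op}\le\omega|w|$ on $T_IM$.

The map $x\mapsto\pi(x)$ preserves geodesics and parallel transport. By (22), applied with $V$ a single vector $z\ne0$, the function $\ln\langle z,\pi(x)z\rangle$ is $\max(1,2\omega)$-compatible (compare [5, Sect. 6.1]). So a domain of radius $R$ defined by any family of upper bounds on such functions has a barrier with parameter
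$$O\big(n+n^4(1+\omega)^2R^2\big).$$
The representations may vary with the constraint. Their dimensions and their numbers of weights do not enter.

**Example 3 (Intersections of balls)** Let $M$ be any Hadamard manifold, and let $D$ be the nonempty interior of an intersection of closed balls of radii at most $\rho$. If $z$ lies on the boundary of one of these balls, with inner unit conormal $\omega_z$, triangle comparison gives $\omega_z(w)\ge|w|^2/(2\rho)$ whenever $\exp_zw\in D$. Every point of $\partial D$ is a limit of such points $z$, and the inequality passes to the limit. Theorem 3 applies, with $G$ half the squared distance from a point. No symmetry of $M$ is needed.

## 8 Conclusions

Formula (11) defines a self-concordant barrier whenever curvature is small in the norms determined by the domain and a suitable strongly convex function is available. This holds for arbitrary families of compatible constraints on nonpositively curved symmetric spaces, including all bounded horospherically convex domains. It also holds for strongly convex domains under any symmetric connection, in compact regions that carry a function with positive definite Hessian. For these classes, as in Euclidean space, the barrier parameter does not depend on the number of constraints.

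We have not optimized the factor $n^4$, and we have not addressed efficient evaluation of the barrier.
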